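# Generalized binary utility functions and Lorenz domination: the exact price of leximin and a polynomial-time EFX algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under binary additive utilities, one allocation of indivisible goods maximizes the utilitarian, Nash and egalitarian welfare together, because it Lorenz dominates every other allocation. Under generalized binary utilities, where each agent values each good at its price or at zero, these objectives conflict. We measure the conflict.

For generalized binary goods, every leximin allocation is Lorenz dominating up to the factor $27/10$. This constant is exact: no smaller one can be guaranteed by any rule that maximizes the egalitarian welfare. Without that requirement, no factor below $2$ can be guaranteed.

For every fixed $\varepsilon>0$, we also compute in polynomial time an allocation that is Lorenz dominating up to the factor $4+\varepsilon$, Pareto optimal, and envy-free up to any positively valued good (EFX). The ratio $4+\varepsilon$ is the best published one for the egalitarian objective alone. Here it holds for all $p$-means with $p\le 1$ at once.

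## 1 Introduction

A distribution of indivisible goods can be judged by the envy it causes or by the welfare it produces. Welfare itself has several measures. The utilitarian measure adds the utilities, the Nash measure takes their geometric mean, and the egalitarian measure looks only at the poorest agent. A planner who does not want to choose among them needs an allocation that is good for all of them.

Lorenz domination expresses this wish. It asks that, for every $k$, the $k$ poorest agents receive in total as much as the $k$ poorest agents of any other allocation. Such allocations exist under binary utilities [5]. Under general additive utilities no constant approximation of this property is possible.

Camacho, Fonseca-Delgado, Pino Pérez and Tapia [11] studied an intermediate class, the generalized binary (g-binary) utilities, also called restricted additive. They gave a greedy algorithm whose output is EFX and maximizes the utilitarian welfare. They observed that it need not maximize the egalitarian welfare, and they asked whether it approximates the Nash welfare. It does not (Example 1). This leaves the underlying question: how well can one fair allocation serve all these objectives?

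For g-binary goods we prove the following.

1. Every leximin allocation is EFX, Pareto optimal and $\frac{27}{10}$-Lorenz dominating (Theorem 1).
2. The constant $\frac{27}{10}$ is the best possible, both for leximin and for every other rule that maximizes the egalitarian welfare (Theorem 2).
3. For fixed $\varepsilon>0$, an EFX, Pareto optimal and $(4+\varepsilon)$-Lorenz dominating allocation can be computed in polynomial time (Theorem 3).
4. No rule guarantees a factor below $2$, whatever its running time (Theorem 4).

Section 2 fixes the notation. Section 3 treats leximin, and Section 4 presents the algorithm. Section 5 gives the limits of these results. Sections 6 and 7 contain related work and open questions. The proofs are in Appendix A.

## 2 Preliminaries

There are $n$ agents and a set $\mathcal R$ of $m$ goods. Each good $g$ has a price $p_g>0$, and $p(Y)=\sum_{g\in Y}p_g$.

**Definition 1.** In a *g-binary scenario*, each agent $i$ approves a set $R_i\subseteq\mathcal R$ and has utility $u_i(Y)=p(Y\cap R_i)$. Every good is approved by some agent.

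An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $\mathcal R$. A *partial allocation* may leave goods out. We write $a_i=u_i(A_i)$, and likewise $b_i=u_i(B_i)$. A partial allocation is *clean* if $A_i\subseteq R_i$ for all $i$. A set of goods is *$\theta$-minimal* if its price is at least $\theta$ and each proper subset has price below $\theta$.

### 2.1 Fairness, efficiency, and social welfare

As in [11], a partial allocation $A$ is *EFX* if
$$u_i(A_j\setminus\{g\})\le a_i\qquad\text{for all } i,j \text{ and all } g\in A_j\cap R_i .$$
We make no claim about the stronger notion EFX$_0$, in which goods of value zero may also be removed.

A clean allocation has the largest possible utilitarian welfare, namely $p(\mathcal R)$. It is therefore Pareto optimal (PO). An allocation is *leximin* if its utility vector, sorted in nondecreasing order, is lexicographically largest.

**Definition 2.** Let $L_k(A)$ be the sum of the $k$ smallest utilities in $A$. The allocation $A$ is *$\alpha$-Lorenz dominating* if $\alpha L_k(A)\ge L_k(B)$ for every allocation $B$ and every $k\le n$.

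For such an $A$ we have $\Phi(\alpha a)\ge\Phi(b)$ for every $B$ and every nondecreasing, symmetric, concave function $\Phi$. This is the standard monotonicity under weak majorization [19, Ch. 3]. In particular, $A$ is an $\alpha$-approximation of the egalitarian welfare, of the Nash welfare, and of every $p$-mean with $p\le1$.

**Lemma 1.** Suppose that, for every $T>0$ and every clean partial allocation $B$,
$$\sum_i\min\{b_i,T\}\le\sum_i\min\{\alpha a_i,T\}. \tag{1}$$
Then $A$ is $\alpha$-Lorenz dominating.

## 3 The exact price of leximin

Leximin gives absolute priority to the poorest agents. It accepts any loss among richer agents in exchange for an arbitrarily small gain at the bottom. In a g-binary scenario the total loss is nevertheless bounded.

**Theorem 1.** Under a goods g-binary scenario, every leximin allocation is EFX, PO and $\frac{27}{10}$-Lorenz dominating.

The proof starts from an arbitrary allocation $B$ and lets poor agents take back their leximin goods. Other agents may then become poor and take back theirs. When this process stops, leximin optimality limits what is left of the affected bundles of $B$. Running the process at two thresholds, with suitable weights on the goods, gives the constant.

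**Theorem 2.** For every $\alpha<\frac{27}{10}$ there is a goods g-binary scenario in which no allocation of maximum egalitarian welfare is $\alpha$-Lorenz dominating.

Thus $\frac{27}{10}$ is exactly the smallest factor that is always compatible with egalitarian optimality, and leximin attains it.

## 4 A polynomial-time algorithm

Computing a leximin allocation is NP-hard. Even the egalitarian welfare is NP-hard to approximate within a factor below $2$ in g-binary scenarios [9]. Our algorithmic result is the following.

**Theorem 3.** Under a goods g-binary scenario with rational prices, and for every fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time. Its output is EFX, maximizes the utilitarian welfare, is PO, and is $(4+\varepsilon)$-Lorenz dominating.

The algorithm raises a common utility level. When a group of agents cannot follow, it *freezes* the group, that is, fixes its bundles. It also *retires* a set of goods that explains why the group is stuck.

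Put $\eta=\min\{\varepsilon/20,1/10\}$. Let $\tau_1$ be the smallest price and $\tau_{t+1}=(1+\eta)\tau_t$. In phase $t$ we write $\tau=\tau_t$ and $\sigma=\tau_{t-1}$, with $\tau_0=0$.

Let $X$ be the set of unfrozen agents and $W$ the set of retired goods. Initially $X$ contains everyone and $W=\emptyset$. Some goods will be deleted. An undeleted good is *large* if its price is at least $\tau$, and *small* otherwise. Let $Z_i$ be the set of small goods in $R_i\setminus W$.

Consider the bipartite approval graph between $X$ and the large goods. The sets of agents left uncovered by maximum matchings are the bases of a matroid $\mathcal M$, the dual of the transversal matroid. Write $\operatorname{cl}$ for its closure, and $\operatorname{cr}(F)=\operatorname{rank}(X)-\operatorname{rank}(F)$.

A *state* is a basis $S$ together with disjoint bundles $Y_i\subseteq R_i$ of small goods, for $i\in S$, such that $\sigma\le p(Y_i)<2\tau$. The agents in $X\setminus S$ can be matched to large goods.

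An *exchange* removes one agent from $S$ and releases her bundle. It then inserts an agent $d$, possibly the same one, who satisfies $p(Z_d)\ge(1+\eta)\tau$. It gives $d$ a $\tau$-minimal bundle contained in $Z_d$. The result must again be a state.

**Lemma 2 (Search).** Given a state and a *root* in $S$, a polynomial-time procedure performs a sequence of exchanges. Apart from the root, it never removes an agent whose bundle lies in $W$. It ends in one of two ways.

**(a)** The last exchange removes the root.

**(b)** It returns a nonempty set $C\subseteq S$, a flat $F\supseteq S\setminus C$, and a set $W'$ of small goods, with these properties:

- $W'$ contains the bundles of $C$, and no member of $C$ other than the root has her bundle inside $W$;
- $\operatorname{cr}(F)>(1-\eta^3)|C|$ and $p(W')\le(3+9\eta)\tau|C|$;
- $p(Z_i\setminus W')<(1+\eta)\tau$ for all $i\in X\setminus F$.

**Lemma 3 (Completion).** A clean EFX partial allocation can be turned, in polynomial time, into a clean EFX allocation in which no agent has lower utility.

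**Algorithm 1.**

*Phase 1.* Take a maximum matching between agents and approved goods. Freeze the uncovered agents with empty bundles. Freeze every agent reachable from them by an alternating path with her matched good, and delete these goods. The other agents keep their matched goods.

*Phases $t=2,3,\dots$, as long as $X\neq\emptyset$.*

1. Match each agent who holds a good that is still large to that good. Extend this matching to a maximum one by augmenting paths. The uncovered agents, with the bundles they hold, form the state.
2. Start a *round*, with $H=X$ and $K=\emptyset$. Call $c\in S\setminus K$ *defective* if $c\notin H$, or $p(Y_c)<\tau$, or $Y_c\cap W\ne\emptyset$. While there is a defective agent, run Search with her as the root. After outcome (b), set $H\leftarrow H\cap F$ and $W\leftarrow W\cup W'$, and choose $K\subseteq S\setminus H$ to be a basis of $\mathcal M/H$.
3. Match $X\setminus S$ to large goods and put $U=X\setminus H$. If $U=\emptyset$, go to the next phase. Otherwise, freeze each $i\in K$ with a $\sigma$-minimal subset of $Y_i$. Freeze each $i\in U\setminus K$ with her matched good, and delete that good.
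4. For each $i\in U$ whose frozen bundle has price below $(1+\eta)\tau$, retire goods of $Z_i$ one at a time, as long as the remaining goods of $Z_i$ have price at least $\sigma$. Set $X\leftarrow H$ and $S\leftarrow S\setminus K$, and return to step 2.

Finally, apply Lemma 3 to the frozen bundles.

## 5 Some limits

The greedy rule of [11] gives each good, in decreasing order of price, to a poorest agent who approves it. Ties go to the smallest index. An instance from that paper shows that the rule has no Nash guarantee.

**Example 1** ([11, Example 3]). Let the prices be $4,1,2$, with $R_1=\{r_1,r_2,r_3\}$, $R_2=\{r_1,r_3\}$ and $R_3=\{r_1\}$. The greedy rule gives utilities $(5,2,0)$, while $(1,2,4)$ is feasible. Its Nash and egalitarian ratios are therefore both infinite.

One might hope to approach the factor $1$ by giving up exact egalitarian optimality. This is impossible.

**Theorem 4.** For every $\alpha<2$ there is a goods g-binary scenario with no $\alpha$-Lorenz dominating allocation.

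A constant factor also fails in the $\epsilon$-g-binary scenarios of [11], where an unapproved good is worth $\epsilon>0$.

**Example 2.** Take $n$ goods. Agent 1 values each at $1$, and every other agent values each at $\epsilon<1$. The condition for $k=1$ forces one good per agent. The condition for $k=n$ then gives $\alpha\ge n/(1+(n-1)\epsilon)$, which tends to $1/\epsilon$.

This dependence is of the right order. Suppose that utilities are additive and that the positive values of each good differ by a factor of at most $\rho$. Replace them by their minimum and apply Theorem 1. The resulting allocation is $\frac{27}{10}\rho$-Lorenz dominating for the original utilities.

## 6 Related work

Lorenz dominating allocations exist for binary additive and matroid rank valuations [5]; see also [8, 16]. For identical subadditive valuations, Barman and Sundaram [7] approximate all $p$-means with one allocation. Approximate Lorenz domination appears in load balancing under the name approximate majorization [15].

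For g-binary utilities, EFX and PO allocations were obtained in [11]. Further envy guarantees appear in [1, 2]. For general positive additive utilities, EFX and PO are incompatible [18]. The Nash welfare alone can be approximated within a ratio slightly below $e^{1/e}$ [20], which is better than what Theorem 3 gives for that single objective.

Maximizing the egalitarian welfare of g-binary agents is the restricted Santa Claus problem [6]. To our knowledge, the best published polynomial-time ratio is $4+\varepsilon$, due to Cheng and Mao [13] and to Davies, Rothvoss and Zhang [14]. The nonconstructive bound on the integrality gap is $3.4$ [10].

Lemma 2 adapts the machinery of this literature:

- alternating trees [4, 17];
- layers, lazy rebuilding and signatures [3];
- limited blocking [13];
- the matroid formulation [14].

These algorithms may stop when a target level is infeasible, and an approximate certificate of infeasibility is enough for them. We must continue to higher levels, where miscounting even one poor agent can cost an unbounded factor. The rounds of Algorithm 1 merge approximate certificates into an exactly closed group of agents.

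The weights in Lemma 5 and the perturbed bundles in the proof of Theorem 2 are modeled on the work of Chen, Epstein, Kleiman and van Stee [12]. They showed that the price of anarchy of covering identical machines is $17/10$. We prove the versions needed here directly.

## 7 Concluding remarks

For g-binary goods, one EFX and PO allocation can approximate every homogeneous, nondecreasing, symmetric, concave welfare function. The best factor is exactly $\frac{27}{10}$ if the egalitarian welfare must be optimal, and $4+\varepsilon$ is attainable in polynomial time.

Two gaps remain. When egalitarian optimality is not required, we only locate the best factor in $[2,\frac{27}{10}]$. We also do not know whether the factor of Theorem 1 can be approached in polynomial time. That would improve the known bounds for the restricted Santa Claus problem.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

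Discarding unapproved goods does not change utilities, so (1) holds for every allocation $B$. Let $x$ be a nonnegative vector and $L_k(x)$ the sum of its $k$ smallest entries. Then
$$\sum_i\min\{x_i,T\}\le L_k(x)+(n-k)T,$$
with equality when $T$ is the $k$-th smallest entry.

Take $T$ to be the $k$-th smallest $b_i$. If $T=0$, then $L_k(B)=0$. Otherwise (1) gives $L_k(B)+(n-k)T\le\alpha L_k(A)+(n-k)T$. ∎

### A.2 Proof of Theorem 1

Let $A$ be leximin. It is clean, since otherwise moving a good to an agent who approves it is a Pareto improvement. Hence it is PO.

Suppose that $u_i(A_j\setminus\{g\})>a_i$ for some $g\in A_j\cap R_i$. Moving $g$ to $i$ leaves both agents above $a_i$, which contradicts leximin optimality. So $A$ is EFX.

Fix a clean partial allocation $B$. List each $A_i$ in nonincreasing order of price. For $\theta>0$, let $Y_i^\theta$ be the shortest initial segment of price at least $\theta$. If $a_i<\theta$, put $Y_i^\theta=A_i$. For a set $E$ of agents, write $Y^\theta(E)=\bigcup_{i\in E}Y_i^\theta$.

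Let $E^\theta$ be the smallest set $E$ that contains

- every agent with $a_i<\theta$, and
- every agent with $p(B_i\setminus Y^\theta(E))<\theta$.

It is obtained by adding such agents one at a time. Both $Y_i^\theta$ and $E^\theta$ grow with $\theta$. Put $r_i^\theta=p(B_i\setminus Y^\theta(E^\theta))$.

**Lemma 4.** We have $r_i^\theta<\theta$ for all $i\in E^\theta$. Moreover, there is an injection $\psi:\{j:a_j<\theta\}\to E^\theta$ such that $r^\theta_{\psi(j)}\le a_j$ and $B_{\psi(j)}$ contains no good of $Y^\theta(E^\theta)$ of price at least $\theta$.

*Proof.* Omit the superscripts. Give $Y_i$ to each $i\in E$, and give $B_i\setminus Y(E)$ to each $i\notin E$. Call this partial allocation $C$. It satisfies $\min\{c_i,\theta\}=\min\{a_i,\theta\}$ for all $i$. The sets $B_i\setminus Y(E)$ with $i\in E$ are unused in $C$.

No partial allocation can increase one entry of this multiset of truncated utilities while keeping the other entries. Such an allocation would be lexicographically better than $A$.

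If $a_j<\theta$, we may give $j$ the set $B_j\setminus Y(E)$ instead of $Y_j$. Hence $r_j\le a_j<\theta$. Every other member of $E$ had a remainder below $\theta$ when she was added, and remainders only decrease. This proves the first statement.

A good of $Y(E)$ of price at least $\theta$ is the only good of some $Y_h$ with $h\in E$ and $a_h\ge\theta$. For each $i\in E$ whose $B_i$ contains such a good, choose one and put $f(i)=h$. The partial map $f$ is injective, and no agent with $a_j<\theta$ is in its image.

Starting from such an agent $j$, iterate $f$ until it is undefined, and call the last agent $\psi(j)$. The resulting paths are finite and pairwise disjoint.

Now modify $C$ along the path of $j$. Each agent $i\neq\psi(j)$ on the path receives $Y_{f(i)}$, and $\psi(j)$ receives $B_{\psi(j)}\setminus Y(E)$. In the truncated multiset, this replaces $a_j$ by $r_{\psi(j)}$. Therefore $r_{\psi(j)}\le a_j$. ∎

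Define the weight of a good of price $x$ by
$$\zeta(x)=\begin{cases}x,&x\le2,\\ (2x+2)/3,&2\le x\le5,\\ x-1,&5\le x\le7,\\ 6,&7\le x<10,\\ 12,&x\ge10,\end{cases}$$
and extend $\zeta$ additively to sets of goods. On $(0,10)$, the *excess* $e(x)=x-\zeta(x)$ is nonnegative and nondecreasing.

**Lemma 5.** (i) If $Y$ is $10$-minimal, then $\zeta(Y)\le12$. (ii) If $\zeta(I)<12$, then $p(I)\le\zeta(I)+5$.

*Proof.* (i) A single good has weight at most $12$. If $|Y|\ge2$, all prices in $Y$ are below $10$, so the case $|Y|=2$ is immediate.

If $|Y|\ge3$, the smallest price $s$ is below $5$, and $p(Y)<10+s$. The total excess is at least $3e(s)\ge s-2$. Hence $\zeta(Y)<12$.

(ii) All prices in $I$ are below $10$, and at most one is at least $7$. Goods of price below $7$ satisfy $e\le\zeta/4$. So if no price reaches $7$, the total excess is below $3$.

Otherwise, one good has weight $6$ and excess below $4$, and the other goods have total weight below $6$. A good with positive excess has weight above $2$, so at most two of the others have positive excess. If there is one, its excess is at most $1$. If there are two, both have weight below $4$, where $e=(\zeta-2)/2$. Their total excess is then below $1$. ∎

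We now prove (1) for $\alpha=\frac{27}{10}$. By scaling the prices, assume that $T=27$. Put
$$E=E^9,\qquad E'=E^{10},\qquad G=Y^9(E),\qquad G'=Y^{10}(E').$$
Then $E\subseteq E'$ and $G\subseteq G'$. Agents outside $E'$ have $a_i\ge10$ and contribute $27$ to the right side of (1). So it suffices to prove (1) with both sums restricted to $E'$.

Define $z(g)=\min\{p_g,18\}$ on $G$ and $z(g)=\zeta(p_g)$ on $G'\setminus G$. Put $y_i=9$ on $E$ and $y_i=15$ on $E'\setminus E$. We claim that
$$\min\{b_i,27\}\le y_i+z(B_i\cap G')\qquad(i\in E'). \tag{2}$$

This is clear if $B_i\cap G$ contains a good of price at least $18$. Otherwise $z=p$ on $B_i\cap G$. For $i\in E$, (2) then follows from $r_i^9<9$. For $i\in E'\setminus E$, let $I=B_i\cap(G'\setminus G)$. If $\zeta(I)\ge12$, the right side of (2) is at least $27$. If not, Lemmas 4 and 5(ii) give
$$b_i<10+p(B_i\cap G)+\zeta(I)+5,$$
which proves the claim.

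Let $\psi$ be the injection of Lemma 4 for $\theta=9$. For $i=\psi(j)$, inequality (2) holds with $a_j$ in place of $y_i=9$. Put $y'_j=a_j$ if $a_j<9$, and $y'_j=y_j$ otherwise. Since the $B_i$ are disjoint, summing gives
$$\sum_{i\in E'}\min\{b_i,27\}\le\sum_{i\in E'}\bigl(y'_i+z(Y_i^{10})\bigr).$$
It remains to bound each term on the right by $\min\{2.7a_i,27\}$.

- **Case $a_i<10$.** Here $z(Y_i^{10})\le a_i$. Also $y'_i\le1.7a_i$, because either $y_i'=a_i$, or $a_i\ge9$ and $y'_i\le15$.
- **Case $a_i\ge10$ and $i\notin E$.** By Lemma 5(i), the term is at most $15+12$.
- **Case $a_i\ge10$, $i\in E$ and $Y_i^9=Y_i^{10}$.** This set is a single good or has price below $18$. The term is at most $9+18$.
- **Case $a_i\ge10$, $i\in E$ and $Y_i^9\ne Y_i^{10}$.** The last good of $Y_i^{10}$ lies outside $G$ and has price below $10$, so its weight is at most $6$. The preceding goods have total price below $10$. The term is below $9+16$.

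Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 2

Fix an integer $\ell\ge1$ and $0<\delta\le1$. Put $t_i=4^{i-\ell}/3$ for $0\le i\le\ell$, and $q_i=12\cdot10^{\ell-1-i}$ for $0\le i<\ell$. Consider the following bundles, described by their prices.

| Bundle | Copies |
|---|---|
| one good of price $2+t_{i+1}$, five of price $2-t_i$ | $q_i$, for $0\le i<\ell$ |
| one good of price $5+t_{i+1}$, two of price $5-t_{i+1}$ | $q_i/2$, for $0\le i<\ell$ |
| three goods of price $5$ | $5q_0/3$ |
| six goods of price $(10+\delta)/6$ (the *special* bundle) | $1$ |

All these goods can be grouped into pairs as follows:

- $5-t_{i+1}$ with $2+t_{i+1}$;
- $5+t_{i+1}$ with $2-t_{i+1}$, for $i<\ell-1$, using $q_i/2=5q_{i+1}$;
- the six goods of price $5+t_\ell=16/3$ with the goods of the special bundle;
- $5$ with $2-t_0$.

Each pair has price at least $7-t_0$. If there are $N$ pairs, the table contains $N/6$ bundles of six goods and $N/3$ bundles of three goods. Add $N/2$ bundles, each with two goods of price $10$.

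We now have $N$ bundles. Each has price at least $10+\delta$, and each proper subset of a bundle has price at most $10$. The same goods can also be partitioned into $N$ *triples*, each of price at least $17-t_0$.

Make $Q>N$ copies of this set of goods, called layers. For each layer $s$ and each $k\le N$, create two agents $x_{s,k}$ and $y_{s,k}$.

- Both approve a new good of price $30$.
- Agent $x_{s,k}$ approves bundle $k$ of layer $s$.
- Agent $y_{s,k}$ approves a new private good of price $10$. If $s>1$, she also approves triple $k$ of layer $s-1$.

Giving the bundles to the $x$-agents and the goods of price $30$ to the $y$-agents yields egalitarian welfare $10+\delta$.

Let $A$ be any allocation with egalitarian welfare at least $10+\delta$. In layer 1, each $y$-agent needs her good of price $30$, so each $x$-agent needs her whole bundle. No good of layer 1 is then available to the $y$-agents of layer 2. By induction, the same holds in every layer. The $Q$ owners of special bundles thus have utility $10+\delta$, and $L_Q(A)\le Q(10+\delta)$.

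Let $B$ give the goods of price $30$ to the $x$-agents, and the private goods and triples to the $y$-agents. The goods of the last layer are placed arbitrarily. All but $N$ agents have utility at least $27-t_0$, so $L_Q(B)\ge(Q-N)(27-t_0)$.

Choose $\ell$ large, $\delta$ small, and then $Q$ large. This lower bound on $L_Q(B)/L_Q(A)$ tends to $27/10$. ∎

### A.4 Proof of Lemma 2

Put $\mu=\eta^4/4$. The procedure keeps a stack of layers $0,\dots,\ell$. Layer $j$ has a set $Q_j\subseteq S$ of *blockers*, and $Q_0$ consists of the root. Write
$$C_j=Q_0\cup\dots\cup Q_j,\qquad F_j=\operatorname{cl}(S\setminus C_j).$$

Each layer $j\ge1$ also has *offers* $(d,O)$. Here $d$ is an agent, the *owner*, and $O\subseteq Z_d$ is $(1+\eta)\tau$-minimal. Thus $p(O)<3\tau$. An unused offer is *ready* if the part of $O$ outside all current bundles has price at least $\tau$. Otherwise it is *blocked*.

The procedure applies Swap whenever it can, and Build otherwise.

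**Swap.** Take a ready offer $(d,O)$ in a layer $j$ with $d\notin F_{j-1}$. Let $s\le j-1$ be the least index with $d\notin F_s$.

Choose $c\in Q_s$ such that $S-c+d$ is a basis. If $d\in S$, take $c=d$. Otherwise such a $c$ exists because the fundamental circuit of $d$ meets $C_s$ and no earlier $C_i$.

Exchange $c$ for $d$, giving $d$ a $\tau$-minimal subset of the uncovered part of $O$. Delete $c$ from $Q_s$ and mark the offer as used.

If $s=0$, stop with outcome (a). Otherwise, check whether $|C_i|\le(1-\mu)n_i$ for some $i<\ell$, where $n_i$ is the number recorded by Build. If so, delete all layers above the least such $i$.

**Build.** Record $n_\ell=|C_\ell|$ and start a new layer, with an empty set $D$ of owners. A good is *closed* if it lies

- in an offer of the stack or of the new layer, or
- in the bundle of a member of $C_\ell$, or
- in a bundle of which the new offers already cover price at least $\eta^2\tau$.

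While some agent $d\notin\operatorname{cl}((S\setminus C_\ell)\cup D)$ has non-closed goods in $Z_d$ of total price at least $(1+\eta)\tau$, form an offer for her from those goods and add $d$ to $D$.

If at the end $|D|<\eta^3n_\ell$, stop with outcome (b). Return $C=C_\ell$, $F=\operatorname{cl}((S\setminus C)\cup D)$, and the set $W'$ of closed goods. Otherwise push the new layer. Its blockers are the agents whose bundles meet its offers.

**Basic properties.** Offers avoid $W$, so no blocker other than the root has her bundle inside $W$. Offers on the stack are pairwise disjoint, and each new bundle lies inside the offer it came from. Consequently, any current bundle that meets an unused offer of layer $j$ belongs to a member of $Q_j$.

Consider a swap that removes a member of $Q_s$. For $i<s$ we have $d\in F_i$, so the new set $S\setminus C_i$ lies in the old $F_i$. It is independent and has the same size as before, so $F_i$ is unchanged. For $i\ge s$, the set $S\setminus C_i$ gains $d$.

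Thus $F_{j-1}$ only grows while layer $j$ exists, and its rank has grown by $n_{j-1}-|C_{j-1}|<\mu n_{j-1}$. The owners in layer $j$ were independent over the original flat. Hence fewer than $\mu n_{j-1}$ of them lie in the current $F_{j-1}$.

The owner of a used offer lies in $F_{j-1}$. When Swap is impossible, so does the owner of every ready offer. Therefore, at each call to Build,
$$\text{layer } j \text{ has fewer than } \mu n_{j-1} \text{ offers that are not blocked.} \tag{3}$$

Next,
$$\text{layer } j \text{ has at most } (1+\eta)|Q_j| \text{ blocked offers.} \tag{4}$$
To see this, for each $b\in Q_j$ set aside the last-created offer of layer $j$ that meets $Y_b$. The remaining offers of the layer cover less than $\eta^2\tau$ of each such bundle, by the definition of closed goods. Each blocked offer has price more than $\eta\tau$ inside these bundles. So at most $\eta|Q_j|$ of the remaining offers are blocked.

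Layer $j$ has at least $\eta^3n_{j-1}$ offers. By (3) and (4), at each call to Build,
$$|Q_j|\ge\frac{\eta^3-\mu}{1+\eta}\,n_{j-1}\ge\frac{\eta^3}{2}\,n_{j-1}. \tag{5}$$

**Outcome (b).** We have $\operatorname{cr}(F)=|C|-|D|>(1-\eta^3)|C|$. The bound on $p(Z_i\setminus W')$ is the stopping condition of Build. The price of $W'$ is at most the sum of the following amounts.

- The bundles of $C$ contribute at most $2\tau|C|$.
- The parts of blocked offers outside those bundles contribute at most $(1+\eta)\tau|C|$, by (4).
- By (3) and (5), the stack has at most $2\mu|C|/\eta^3=\eta|C|/2$ other offers. They contribute at most $\frac32\eta\tau|C|$.
- The new offers contribute at most $3\eta^3\tau|C|$.
- The new offers close at most $3|D|/\eta^2<3\eta|C|$ bundles. These contribute at most $6\eta\tau|C|$.

The total is at most $(3+9\eta)\tau|C|$.

**Running time.** At each call to Build, consider the *signature* $(s_0,\dots,s_\ell,\infty)$, where $s_j=\lfloor\log_{1/(1-\mu)}n_j\rfloor$. When $n_j$ is recorded, (5) gives
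$$n_j\ge(1-\mu+\eta^3/2)\,n_{j-1}\ge n_{j-1}/(1-\mu).$$
So the entries of a signature are strictly increasing. Its finite entries form a subset of a set of $O(1+\mu^{-1}\log n)$ integers. Hence there are at most $2n^{O(1/\mu)}$ signatures.

Between consecutive calls to Build, either the signature gains a finite entry, or it is truncated at an entry that decreases. In both cases it decreases lexicographically. There are at most $n$ swaps between calls, since each deletes a blocker. All matroid tests reduce to bipartite matching. ∎

### A.5 Proof of Lemma 3

Number the goods $g_1,\dots,g_m$ in nonincreasing order of price. For $k=1,\dots,m$, do the following if $g_k$ is unallocated.

Choose an agent $j$ of minimum utility $u$ among those who approve $g_k$, and give her $g_k$. Then remove goods of index greater than $k$ from her bundle, one at a time, as long as some such removal leaves price at least $u$.

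No utility decreases, and the allocation stays clean. After step $k$, the goods $g_1,\dots,g_k$ are allocated permanently.

It remains to check EFX towards $j$. Removing any good from her new bundle leaves price at most $u$. For goods of index at most $k$ this follows from the order of prices, and for the others it follows from the removal rule. So EFX holds for every agent who approves $g_k$. For any other agent, the approved part of $j$'s bundle has only shrunk. ∎

### A.6 Proof of Theorem 3

**A round.** We show that a round maintains the following properties:

1. $H$ is a flat, and $K\subseteq S\setminus H$ is a basis of $\mathcal M/H$.
2. $p(Z_i)<(1+\eta)\tau$ for all $i\in X\setminus H$.
3. $Y_i\subseteq W$ for all $i\in S\setminus H$.
4. The goods retired in step 2 of this round have total price at most $(3+10\eta)\tau\operatorname{cr}(H)$.

They hold at the start. By property 2, every agent inserted by an exchange lies in $H$, and so she is not defective. By property 3, Search never removes a member of $K$. Thus exchanges preserve all four properties, and outcome (a) reduces the number of defective agents.

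In outcome (b) we have $C\cap K=\emptyset$, so $K\subseteq F$. Hence $H\cup F$ spans $\mathcal M$, and submodularity of the rank gives
$$\operatorname{cr}(H\cap F)\ge\operatorname{cr}(H)+\operatorname{cr}(F).$$
Property 4 is preserved because $(3+9\eta)/(1-\eta^3)\le3+10\eta$. Properties 2 and 3 follow from Lemma 2 and the inclusion $S\setminus(H\cap F)\subseteq(S\setminus H)\cup C$. A new $K$ exists because $S$ spans $\mathcal M$.

Each outcome (b) increases $\operatorname{cr}(H)$. A round therefore makes at most $(n+1)^2$ searches.

At the end of step 2, we have $S\setminus K\subseteq H$ and $|K|=\operatorname{cr}(H)$. So $H=\operatorname{cl}(S\setminus K)$. For $c\in S$ and $d\notin S$, the set $S-c+d$ is a basis exactly when an alternating path leads from $c$ to $d$. Thus $U$ is the set of agents reachable from $K$ by alternating paths. Since the matching is maximum, we obtain:

> (∗) Every large good approved by a member of $U$ is matched to a member of $U$.

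The same statement holds for the agents frozen in phase 1.

After $U$ is frozen, the remaining matching is still maximum, so the next round starts from a state. When a phase ends, each unfrozen agent holds either a large good or a bundle that avoids $W$ and has price in $[\tau,2\tau)$. So step 1 of the next phase produces a state.

Each phase has at most $n+1$ rounds. No agent survives a phase with $\tau>p(\mathcal R)$. The number of phases, and hence the running time, is polynomial for fixed $\eta$.

Let $A$ be the clean partial allocation formed by the frozen bundles. An agent frozen in phase $t$ has $a_i\ge\tau_{t-1}$.

**EFX.** Let $i$ and $j$ be frozen in phases $s$ and $t$ respectively. We may assume that $|A_j|\ge2$, so $A_j$ is $\tau_{t-1}$-minimal.

If $t\le s$, every proper subset of $A_j$ has price below $\tau_{t-1}\le a_i$.

If $t>s$, then $A_j$ avoids all goods retired by the end of phase $s$. By (∗), $A_j\cap R_i$ is contained in the set $Z_i$ left at the end of $i$'s round. That set is empty if $s=1$. Otherwise, by property 2 and step 4, either $p(Z_i)<(1+\eta)\tau_s\le a_i$, or every proper subset of $Z_i$ has price below $\tau_{s-1}\le a_i$. Hence $A$ is EFX.

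**Welfare.** Put $\alpha=(4+14\eta)(1+\eta)\le4+\varepsilon$. Call an agent $h$ *single* if she was frozen with a large good $g_h$. Call all other agents *thin*.

For an agent $i$ frozen in phase $t\ge2$, put $\theta_i=(1+\eta)\tau_t$ and define her *charge* by
$$w_i=\begin{cases}(3+13\eta)\tau_t,& i\text{ is thin},\\ 3\eta\tau_t,& i\text{ is single and }a_i<\theta_i,\\ 0,&\text{otherwise.}\end{cases}$$
For agents frozen in phase 1, put $\theta_i=w_i=0$.

Step 4 retires price at most $(1+\eta)\tau-\sigma\le3\eta\tau$ for each agent it treats. Together with property 4, this shows that the goods retired by the end of any phase have price at most the total charge of the agents frozen by then.

Fix $T>0$ and a clean partial allocation $B$. Let $V$ be the set of agents frozen in phases $t$ with $\alpha\tau_{t-1}<T$. Let $W^*$ be the set of goods retired in those phases. Agents outside $V$ have $\alpha a_i\ge T$, so it suffices to prove (1) with both sums restricted to $V$.

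Let $i\in V$. By (∗) and property 2, the goods that $i$ approves are of three kinds:

- goods in $W^*$;
- goods $g_h$ of single agents $h$ frozen no later than $i$;
- other goods, of total price at most $\theta_i$.

For goods of the second kind we have $\theta_h\le\theta_i\le T$. Therefore
$$\min\{b_i,T\}\le\theta_i+p(B_i\cap W^*)+\sum_{h:\,g_h\in B_i}\min\{a_h,\,T-\theta_h\}.$$
Indeed, if some minimum in the sum equals $T-\theta_h$, the right side is at least $T$. Otherwise the right side is at least $b_i$.

Summing over $i\in V$ gives
$$\sum_{i\in V}\min\{b_i,T\}\le\sum_{\substack{i\in V\\ \text{thin}}}(\theta_i+w_i)+\sum_{\substack{h\in V\\ \text{single}}}\bigl(\min\{\theta_h+a_h,T\}+w_h\bigr).$$
We bound the term of an agent frozen in phase $t$.

- A thin agent contributes exactly $\alpha\tau_{t-1}$, which is at most $\min\{\alpha a_i,T\}$.
- A single agent with $w_h>0$ contributes at most $(2+5\eta)\tau_t\le\alpha\tau_{t-1}\le\min\{\alpha a_h,T\}$.
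- A single agent with $w_h=0$ has $\theta_h\le a_h$, and contributes at most $\min\{2a_h,T\}$.

This proves (1) for $A$. Lemma 3 preserves EFX, lowers no utility, and returns a clean allocation. That allocation maximizes the utilitarian welfare, is PO, and is $\alpha$-Lorenz dominating by Lemma 1. ∎

### A.7 Proof of Theorem 4

Take a complete binary tree of depth $\ell\ge2$, and put $h_d=2^{d/\ell}$ for every integer $d$. Each node $v$ at depth $d$ has an agent $y_v$ with a private good of price $h_d$. If $d<\ell$, the node also has

- an agent $x_v$;
- a good of price $4$, approved by $x_v$ and $y_v$;
- for each child $w$, an *edge good* of price $h_d$, approved by $x_v$ and $y_w$.

We use two reference allocations. In $B'$, the $x$-agents take the edge goods and the $y$-agents take the rest. Every utility is then at least $2$. In $B$, the $x$-agents take the goods of price $4$ and the $y$-agents take the rest. A $y$-agent at depth $d\ge1$ then has utility $h_d+h_{d-1}$.

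Let $A$ be any allocation. Call a node at depth $d$ *weak* if one of its agents has utility at most $h_d$ in $A$.

Every path from the root to a leaf contains a weak node. To see this, take the deepest node $v$ on the path such that $y_v$ does not receive an edge good from the parent of $v$. The root qualifies, so $v$ exists. If $v$ is a leaf, it is weak. Otherwise $x_v$ has lost an edge good to the next node on the path. At least one of $x_v$ and $y_v$ lacks the good of price $4$, and that agent has utility at most $h_d$.

Counting paths, some depth $d$ has $k\ge2^d/(\ell+1)$ weak nodes. Hence $L_k(A)\le kh_d$.

Put $j=\lfloor\log_2(k/\ell)\rfloor-1$. If $j<0$, then $L_k(B')\ge2k\ge2kh_j$. If $j\ge0$, fewer than $2^{j+1}\le k/\ell$ agents have utility below $2h_j$ in $B$, so $L_k(B)\ge2(1-1/\ell)kh_j$.

In both cases $d-j\le\log_2(4\ell(\ell+1))$. So if $A$ is $\alpha$-Lorenz dominating, then
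$$\alpha\ge2\left(1-\frac1\ell\right)\bigl(4\ell(\ell+1)\bigr)^{-1/\ell}.$$
The right side tends to $2$ as $\ell\to\infty$. ∎
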